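# The k/d Law: Sharp Feature Collapse in Wasserstein Aggregation of Isotropic Log-Concave Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated prototype methods summarize a class by its feature mean and variance, and average these summaries as a substitute for Wasserstein aggregation. Outside parametric families, the averaged variance need not describe the Wasserstein barycenter. This paper determines the worst-case discrepancy for log-concave clients with identity covariance in $\mathbb R^d$. For any number of clients and any weights, the $k$-th smallest eigenvalue of the barycenter's covariance is at least $ck/d$. For every $k$, two such clients can make it at most $Ck/d$. Both constants are universal. The lower bound extends to arbitrary covariances, with each client's spread measured after linear regression on the remaining features. The main step is a sharp dependence bound: in a log-concave vector, $k$ coordinates that are uncorrelated with the others share at most $\frac k2\log(Cd/k)$ nats with them.

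## 1. Introduction

Prototype-based federated learning transfers knowledge through a few statistics per class (Tan et al., 2022). FedCDWA (Liu et al., 2026) presents this exchange as Wasserstein aggregation without parametric assumptions. Its server averages class means and variances, and its clients match those variances to prevent feature collapse. The mean is correct, because the mean of a Wasserstein barycenter is the average of the input means. The variance raises a basic question. **If every client has unit variance in every direction, how much variance must survive Wasserstein aggregation?**

Existing theory gives three partial answers. Gaussian clients with a common covariance lose no variance. For arbitrary clients, the averaged variance is an upper bound. For isotropic log-concave clients, entropy bounds control the determinant of the barycenter's covariance, but allow a single variance to be exponentially small in the dimension.

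Three obstacles stand in the way of a sharp answer. First, optimal transport minimizes a sum over all directions, so it may sacrifice a few of them. Second, barycenters do not preserve log-concavity. Third, two moments describe only linear dependence. A feature can be uncorrelated with all the others and still be almost a function of them.

We address these obstacles through the conditional laws of the clients. A resampling argument shows that features can collapse only if they are predictable from the remaining features. A second-order variance inequality then limits the advantage of nonlinear over linear prediction.

The contributions are as follows:

- **A sharp collapse law.** Over isotropic log-concave clients, the worst-case $k$-th smallest eigenvalue of the barycenter's covariance has order $k/d$, for all $1\le k\le d$.
- **A two-moment certificate.** For log-concave clients with arbitrary covariances, we bound the barycenter's variance on every subspace using those covariances alone.
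- **A sharp dependence bound.** We bound the conditional entropy of any block of a log-concave vector from below. In particular, for a scalar response jointly log-concave with $d-1$ predictors, the best affine predictor has at most $Cd$ times the Bayes squared error. The order $d$ is attained.

## 2. Related Work

### 2.1. Moment-Based Federated Aggregation

FedProto (Tan et al., 2022) aggregates class means. FedCDWA treats these means as Dirac masses and averages coordinate variances separately (Liu et al., 2026, Eqs. 11–13). Berardini et al. (2026) aggregate Gaussian summaries by a Bures–Wasserstein barycenter. These constructions leave open how well the summaries describe the barycenter of the actual feature distributions.

### 2.2. Covariance of Wasserstein Barycenters

Agueh and Carlier (2011) established uniqueness for absolutely continuous inputs, the multi-marginal formulation, and entropy convexity for barycenters. Álvarez-Esteban et al. (2018) treat location-scatter families, and Kim and Pass (2020) bound the barycenter's variance from above. Even the midpoint of two convex bodies can have nonconvex support (Santambrogio and Wang, 2016).

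For isotropic log-concave inputs, entropy convexity and the slicing theorem (Klartag and Lehec, 2025a) give a covariance determinant of at least $e^{-Cd}$. The $k$-th smallest eigenvalue is therefore at least $e^{-Cd/k}$. We know of no better earlier bound for this class, and of no earlier example of collapse within it.

### 2.3. Inequalities for Log-Concave Measures

The varentropy inequality states that $\operatorname{Var}(V)\le d$ under a log-concave density $e^{-V}$ (Nguyen, 2014; Fradelizi et al., 2016). We need a version for every function whose Hessian is dominated by that of $V$. Its proof uses the moment map (Cordero-Erausquin and Klartag, 2015), its Hessian geometry (Klartag, 2014), and the associated Stein kernel (Fathi, 2019). Our volume estimate adapts the log-Laplace method of Eldan and Klartag (2011) and Klartag and Milman (2012).

As we recall, moment-map coordinates and sum-of-squares estimates for third derivatives also appear in 2026 preprints on thin-shell bounds (Chen and Klartag; Letwin) and on the logarithmic Brunn–Minkowski conjecture (OpenAI). That recollection suggested our approach. We have not been able to consult those preprints. Proposition 3.2 and Lemma A.4 may overlap with them, so we claim no priority for these two statements and prove both in full. Our main results are Theorems 3.5 and 3.6.

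## 3. Methodology

### 3.1. Problem Formulation

Fix one class. Client $i\in\{1,\dots,n\}$ has a feature distribution $\mu_i$ on $\mathbb R^d$ with a log-concave density and covariance $\Sigma_i$. It is *isotropic* if its mean is zero and $\Sigma_i=I$. For positive weights $w_i$ summing to one, the barycenter is

$$
\bar\mu=\arg\min_\nu\sum_iw_iW_2^2(\nu,\mu_i). \tag{1}
$$

It is unique, and it is the law of $\sum_iw_iX_i$ under any coupling of $X_i\sim\mu_i$ that maximizes $\mathbb E|\sum_iw_iX_i|^2$ (Agueh and Carlier, 2011). Write $\bar\Sigma$ for its covariance and $\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $\bar\Sigma$. Translating the clients does not change $\bar\Sigma$, so we center them.

For a random pair $(T,Y)$, the *residual covariance* is

$$
S=\operatorname{Cov}(T)-\operatorname{Cov}(T,Y)\operatorname{Cov}(Y)^{-1}\operatorname{Cov}(Y,T). \tag{2}
$$

Given a $k$-dimensional subspace $E$, split $X_i=(T_i,Y_i)\in E\oplus E^\perp$, and let $S_{i,E}$ be the residual covariance of this pair. When $k=d$, the variable $Y$ is absent.

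We write $\operatorname{tr}_E$ for the trace on $E$, $h$ for differential entropy, and $|A|$ for the volume of a set. The letters $c,C$ denote positive universal constants that may change between lines. The propositions below are proved in Appendix A.

### 3.2. Conditional Resampling

Starting from the optimal coupling, keep each $Y_i$ and resample each $T_i$ from its conditional law, using one Gaussian vector shared by all clients. Optimality of the original coupling gives the following bound.

**Proposition 3.1** (Resampling Bound). *For log-concave clients and every $k$-dimensional subspace $E$,*

$$
\frac1k\operatorname{tr}_E\bar\Sigma\ \ge\ \frac1{2\pi e}\Big(\sum_iw_i\,e^{h(T_i\mid Y_i)/k}\Big)^2. \tag{3}
$$

It remains to bound the conditional entropy of a single log-concave vector.

### 3.3. Second-Order Variance Control

The next inequality is the source of the dimension dependence.

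**Proposition 3.2** (Dominated Hessians). *Let $e^{-V}$ be a probability density on $\mathbb R^d$, where $V$ is smooth and $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha,\beta>0$. If $\varphi$ is smooth and both $V+\varphi$ and $V-\varphi$ are convex, then*

$$
\min_{\ell\ \mathrm{affine}}\int(\varphi-\ell)^2e^{-V}\le d. \tag{4}
$$

### 3.4. Mean–Overlap Comparison

For a centered log-concave density $f$, define

$$
\Lambda(\theta)=\log\int e^{\theta\cdot x}f(x)\,dx,\qquad O(z)=\int\min\{f(x),f(x+z)\}\,dx. \tag{5}
$$

The Legendre transform $\Lambda^*(z)$ is the relative-entropy cost of moving the mean to $z$. The function $O(z)$ measures the overlap between the density and its translate. The next two propositions use the regularity conditions of Appendix A.1, which are later removed by approximation.

**Overlap.** A cheap change of mean forces a large overlap at a smaller displacement.

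**Proposition 3.3** (Overlap Bound). *Under Assumptions A.1–A.2, if $1\le k\le d$ and $\Lambda^*(z)\le k$, then*

$$
O\Big(\tfrac1{17}\sqrt{k/d}\;z\Big)\ge e^{-k}. \tag{6}
$$

For a uniform distribution on a convex body, elementary convexity gives this with a multiple of $k/d$ in place of $\sqrt{k/d}$. The square root is what makes our final bound sharp.

**Volume.** Every subspace contains many cheap changes of mean.

**Proposition 3.4** (Volume Bound). *Under Assumptions A.1–A.2, let $f$ be the density of $(T,Y)\in\mathbb R^k\times\mathbb R^{d-k}$. Then*

$$
\big|\{z\in\mathbb R^k:\Lambda^*(z,0)\le k\}\big|\ge c^k\sqrt{\det S}. \tag{7}
$$

### 3.5. Collapse Analysis

The main results require no smoothness or strong convexity.

**Theorem 3.5** (Dependence Bound). *Let $(T,Y)$ have a log-concave density on $\mathbb R^k\times\mathbb R^{d-k}$, where $1\le k\le d$. Then*

$$
h(T\mid Y)\ge\frac12\log\det S+\frac k2\log\frac{ck}{d}. \tag{8}
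$$

*In particular, if $T$ and $Y$ are uncorrelated, then $I(T;Y)\le\frac k2\log(Cd/k)$. If $k=1$, then $\mathbb E(T-\mathbb E[T\mid Y])^2\ge cS/d$ whether or not they are uncorrelated. These bounds are sharp up to the values of $c$ and $C$.*

**Theorem 3.6** (The $k/d$ Law). *Let $1\le k\le d$.*

*(a) For any log-concave clients, any weights, and any $k$-dimensional subspace $E$,*

$$
\frac{ck}{d}\Big(\sum_iw_i(\det S_{i,E})^{1/(2k)}\Big)^2\le\frac1k\operatorname{tr}_E\bar\Sigma\le\frac1k\sum_iw_i\operatorname{tr}_E\Sigma_i. \tag{9}
$$

*(b) If the clients are also isotropic, then $\lambda_k\ge ck/d$.*

*(c) There are two isotropic log-concave clients whose equally weighted barycenter has $\lambda_k\le Ck/d$.*

On coordinate subspaces, the right side of (9) is what variance averaging reports. For isotropic log-concave clients, it overstates the true variance on $k$ features by a factor of at most $Cd/k$, and this order is attained.

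## 4. Worst-Case Instances

This section proves Theorem 3.6(c) and the sharpness assertion in Theorem 3.5.

### 4.1. Client Distributions

Let $\xi$ have density proportional to $e^{-|x|-\eta x^2}$, rescaled to unit variance. As $\eta\downarrow0$, $\operatorname{Var}(\xi^2)$ tends to the Laplace value $5$. Fix $\eta>0$ such that $\kappa=\operatorname{Var}(\xi^2)>4$. The density of $\xi$ is $e^{-v}$, where $v$ is even and $v(x)-\varepsilon x^2$ is convex for some fixed $\varepsilon>0$.

Let $Y\in\mathbb R^m$ have independent coordinates distributed as $\xi$. Let $N$ be independent of $Y$, with density $\frac\varepsilon2e^{-\varepsilon|t|}$. Set

$$
T=\frac{|Y|^2-m+N}{\sigma},\qquad \sigma^2=\kappa m+2\varepsilon^{-2}. \tag{10}
$$

Up to a constant, the negative log-density of $(\sigma T+m,Y)$ is

$$
\sum_jv(y_j)+\varepsilon\big|t-|y|^2\big|=\max_{\pm}\Big\{\sum_jv(y_j)\pm\varepsilon(t-|y|^2)\Big\},
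$$

which is convex. Also, $T$ is centered, has unit variance, and is uncorrelated with $Y$ by symmetry. Thus $(T,Y)$ is isotropic and log-concave. Give its law to the first client and the law of $(-T,Y)$ to the second.

### 4.2. Collapse of the Barycenter

The function $F(y)=2\sqrt m(|y|-\sqrt m)/\sigma$ has Lipschitz constant at most $L_0=2/\sqrt\kappa<1$. Moreover,

$$
T-F(Y)=\frac{(|Y|-\sqrt m)^2+N}{\sigma},\qquad \mathbb E(|Y|-\sqrt m)^4\le\frac{\mathbb E(|Y|^2-m)^4}{m^2}\le C.
$$

Hence $\|T-F(Y)\|_2\le C/\sqrt m$.

Write the optimal coupling as $(T,Y),(-T',Y')$, where $(T',Y')$ has the law of $(T,Y)$. Its cost is

$$
4-\|T-T'\|_2^2+\|Y-Y'\|_2^2.
$$

The choice $(T',Y')=(T,Y)$ costs $4$. Therefore

$$
\|Y-Y'\|_2\le\|T-T'\|_2\le L_0\|Y-Y'\|_2+C/\sqrt m. \tag{11}
$$

Since $L_0<1$, this gives $\|T-T'\|_2^2\le C/m$. The first coordinate of the barycenter is $(T-T')/2$, so its variance is at most $C/m$. Optimal transport nearly reverses this feature, and averaging cancels it.

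For $k\le d/2$, take $k$ independent blocks with $m=\lfloor d/k\rfloor-1\ge d/(3k)$. Fill any remaining coordinates with independent standard Gaussians. The product of the optimal block couplings is optimal, because the cost is additive. The barycenter thus has $k$ independent coordinates of variance at most $Ck/d$, and $\lambda_k\le Ck/d$. For $k>d/2$, two standard Gaussians suffice. This proves Theorem 3.6(c).

Each block has $h(T\mid Y)=\log(2e/(\varepsilon\sigma))$ and $\operatorname{Var}(T\mid Y)=2/(\varepsilon\sigma)^2$. It also has $h(T)\ge-C$, as does every log-concave variable of unit variance. The same products therefore prove the sharpness assertion in Theorem 3.5. $\square$

### 4.3. Comparison with Other Client Classes

Some shape assumption is necessary. Let $Y\in\mathbb R^3$ equal zero with probability $1/2$ and otherwise be uniform on the sphere of radius $\sqrt6$. Put $T=2|Y|/\sqrt6-1$. Then $(T,Y)$ is isotropic, and (11) holds with $L_0=2/\sqrt6$ and no error term. Every equally weighted barycenter of $(T,Y)$ and $(-T,Y)$ therefore lies in a hyperplane.

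| Isotropic clients | Worst-case eigenvalue |
|---|---|
| Gaussian | $\lambda_k=1$ |
| Log-concave, bound from entropy convexity and slicing | $\lambda_k\ge e^{-Cd/k}$ |
| **Log-concave, this paper** | $\lambda_k=\Theta(k/d)$ |
| Arbitrary, $d\ge4$ | $\lambda_1=0$ |

## 5. Conclusion

Exact agreement of means and covariances does not prevent Wasserstein aggregation from collapsing a feature, even for log-concave clients. In the isotropic log-concave case, at most $Ctd$ eigenvalues can fall below $t$, and the worst case has $\lambda_k=\Theta(k/d)$. These results concern the exact barycenter of the clients' feature distributions. They do not analyze the training dynamics of FedCDWA.

## Impact Statement

This work is theoretical. It shows that averaged variances can conceal a loss of feature variation during distribution aggregation. Its lower bounds assume log-concavity, which should be assessed before they are applied to learned representations.

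## A. Collapse Analysis of Wasserstein Aggregation

### A.1. Assumptions

**Assumption A.1** (Two-Sided Curvature). The density $f=e^{-V}$ is centered and smooth, with $\alpha I\preceq\nabla^2V\preceq\beta I$ for some $\alpha,\beta>0$.

**Assumption A.2** (Decay). The density $f$ and each of its derivatives is bounded in absolute value by a multiple of $e^{-\eta|x|^2}$, for some $\eta>0$.

We use Brenier's theorem, the Brunn–Minkowski inequality, Prékopa's theorem that marginals preserve log-concavity, and the following results.

- **(F1)** If $\nabla^2V_1\preceq bI$ and $\nabla^2V_2\succeq aI$ with $a,b>0$, then the Brenier map from the probability density $e^{-V_1}$ to the probability density $e^{-V_2}$ is $\sqrt{b/a}$-Lipschitz (Caffarelli, 2000; Chewi and Pooladian, 2023).
- **(F2)** On a complete Riemannian manifold with a smooth positive weight, every power of the weighted Laplacian is essentially self-adjoint on $C_c^\infty$ (Chernoff, 1973).
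- **(F3)** An isotropic log-concave vector $X\in\mathbb R^k$ satisfies $\operatorname{Var}|X|^2\le Ck$ (Klartag and Lehec, 2025b).
- **(F4)** A convex body $A\subset\mathbb R^k$ with the origin in its interior satisfies $|A||A^\circ|\ge(c/k)^k$, where $A^\circ$ is its polar (Bourgain and Milman, 1987).
- **(F5)** If $M$ is integrable and log-concave on $(0,\infty)$, then $q\mapsto\Gamma(q)^{-1}\int_0^\infty\rho^{q-1}M(\rho)\,d\rho$ is log-concave for $q>0$ (Borell, 1973).
- **(F6)** If log-concave densities converge weakly to a density, then they converge almost everywhere and eventually share an exponentially decaying envelope (Cule and Samworth, 2010). In particular, their covariances and entropies converge.

### A.2. Lemmas

**Proof of Proposition 3.1.** Take an optimal coupling of the pairs $(T_i,Y_i)$ and an independent standard Gaussian $Z$ in $E$. Fix an orthonormal basis of $E$.

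If $Q$ is the increasing map from a standard Gaussian $Z_1$ to a log-concave density $q$ on $\mathbb R$, then integration by parts and Jensen's inequality give

$$
\mathbb E[Z_1Q(Z_1)]=\mathbb EQ'(Z_1)\ge e^{\mathbb E\log Q'(Z_1)}=e^{h(q)}/\sqrt{2\pi e}.
$$

Construct $T_i'$ one coordinate at a time. Its $j$-th coordinate is the image of $Z_j$ under the increasing map to the conditional law of $T_{i,j}$ given $(T_{i,<j},Y_i)$, evaluated at $(T'_{i,<j},Y_i)$. Then $(T_i',Y_i)\sim\mu_i$. Jensen's inequality, the arithmetic–geometric mean inequality, and the entropy chain rule give

$$
\mathbb E[Z\cdot T_i']\ge\frac1{\sqrt{2\pi e}}\sum_{j=1}^ke^{h(T_{i,j}\mid T_{i,<j},Y_i)}\ge\frac{k\,e^{h(T_i\mid Y_i)/k}}{\sqrt{2\pi e}}.
$$

The variables $Y_i$ have not changed. Optimality and Cauchy–Schwarz therefore yield

$$
\operatorname{tr}_E\bar\Sigma=\mathbb E\Big|\sum_iw_iT_i\Big|^2\ge\mathbb E\Big|\sum_iw_iT_i'\Big|^2\ge\frac1k\Big(\sum_iw_i\mathbb E[Z\cdot T_i']\Big)^2. \qquad\square
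$$

In the next two lemmas, repeated indices are summed, subscripts on scalar functions denote derivatives, and $\mathbb E$ is integration against $\mu=e^{-V}dx$. Put $\delta_a=\partial_a-V_a$. The adjoint of $\delta_a$ in $L^2(\mu)$ is $-\partial_a$, and

$$
\partial_a\delta_b=\delta_b\partial_a-V_{ab}. \tag{12}
$$

**Lemma A.3** (Moment Map). *Under Assumption A.1, there is a smooth function whose Hessian $G$ satisfies $\alpha I\preceq G\preceq\beta I$, and for which $\tau=G^{-1}$ satisfies*

$$
\delta_a\tau^{ab}=-x^b. \tag{13}
$$

*Proof.* Consider the functions $\psi\in C^{1,1}(\mathbb R^d)$ with $\psi(0)=0$, $\nabla\psi(0)=0$, and $\beta^{-1}I\preceq\nabla^2\psi\preceq\alpha^{-1}I$. They form a convex set that is compact under locally uniform convergence.

For such a $\psi$, let $\nabla\chi$ be the Brenier map from the normalized measure $e^{-\psi}$ to $\mu$. Applying (F1) in both directions shows that $\chi$ has the same Hessian bounds. If $y_0$ minimizes $\chi$, then $\chi(\cdot+y_0)-\chi(y_0)$ belongs to our set. This assignment is continuous, by uniqueness of Brenier maps and the uniform Hessian bounds. It therefore has a Schauder–Tychonoff fixed point $\psi$.

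At the fixed point, $\nabla\psi(\cdot-y_0)$ transports the normalized $e^{-\psi}$ to the centered measure $\mu$. Since also $\int\nabla\psi\,e^{-\psi}=0$, we have

$$
\int y_0\cdot\big(\nabla\psi(y)-\nabla\psi(y-y_0)\big)e^{-\psi(y)}dy=0.
$$

Strong convexity forces $y_0=0$. Thus $\det\nabla^2\psi$ is a constant multiple of $e^{-\psi+V(\nabla\psi)}$. Interior Monge–Ampère regularity (Caffarelli, 1990) and elliptic bootstrapping show that $\psi$ is smooth.

Set $G=\nabla^2\psi^*$. For $u\in C_c^\infty$,

$$
\mathbb E[x^bu]=\frac{\int\psi_b\,u(\nabla\psi)e^{-\psi}}{\int e^{-\psi}}=\frac{\int\psi_{ab}\,u_a(\nabla\psi)e^{-\psi}}{\int e^{-\psi}}=\mathbb E[\tau^{ab}u_a].
$$

This is (13). $\square$

Define $Lu=\delta_a(\tau^{ab}u_b)=\tau^{ab}u_{ab}-x\cdot\nabla u$.

**Lemma A.4** (Tensor Estimate). *Under Assumption A.1, let $u\in C_c^\infty$, $W=\tau(\nabla^2u)\tau$, and $g=L(L+1)u$. Then*

$$
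g=\delta_a\delta_bW^{ab},\qquad \mathcal A:=\mathbb E\operatorname{tr}(\nabla^2V\,WGW)\le\mathbb Eg^2. \tag{14}
$$

*Proof.* The tensor $\partial_lG_{ab}$ is totally symmetric. Hence so is $\tau^{le}\partial_e\tau^{ab}$. Together with (13), this gives

$$
v^b:=\delta_aW^{ab}=\tau^{bl}\big(\tau^{ae}u_{ael}+(\partial_l\tau^{ae})u_{ae}-x^eu_{el}\big)=\tau^{bl}\partial_l(Lu+u).
$$

Thus $g=\delta_bv^b$, which proves the first assertion.

All scalar expressions below are invariant under linear changes of coordinates. We evaluate each one at a point in coordinates where $\tau=G=I$ at that point. There, put

$$
U_{ab}=u_{ab},\quad D_{abl}=u_{abl},\quad \gamma_{abl}=\partial_lG_{ab},\quad P_{abl}=\gamma_{abe}U_{el},\quad R_{abl}=\tfrac12(P_{abl}+P_{alb}).
$$

Since $\partial_l\tau^{ab}=-\gamma_{abl}$, we obtain

$$
\partial_aW^{bl}=(D-2R)_{abl},\qquad \partial_b(W^{aj}G_{jl})=(D-P)_{abl}. \tag{15}
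$$

In a contraction against a tensor symmetric in its last two indices, $P$ can be replaced by $R$.

*Part 1: Integration by parts.* Equations (12) and (15) give

$$
\begin{aligned}
\mathcal I:=-\mathbb E[W^{aj}G_{jl}\partial_av^l]
&=\mathcal A+\mathbb E\big[\partial_b(W^{aj}G_{jl})\,\partial_aW^{bl}\big]\\
&=\mathcal A+\mathbb E\langle D-R,D-2R\rangle .
\end{aligned}\tag{16}
$$

*Part 2: The differentiated Stein identity.* By (12) and (13),

$$
\delta_b\partial_a\tau^{bl}-V_{ab}\tau^{bl}=-\mathbf 1_{a=l}.
$$

Multiply by $W^{ae}u_{el}$ and integrate by parts. This gives

$$
\begin{aligned}
\mathcal A&=\mathbb E|U|^2+\mathbb E\big[\gamma_{abl}\,\partial_b(W^{ae}u_{el})\big]\\
&=\mathbb E|U|^2+\mathbb E\langle R,D-2R\rangle+\mathbb E\langle R,D\rangle\\
&=\mathbb E|U|^2+2\mathbb E\langle R,D-R\rangle .
\end{aligned}\tag{17}
$$

Because $\langle D-R,D-2R\rangle=|D-R|^2-\langle R,D-R\rangle$, equations (16) and (17) imply

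$$
2\mathcal I=\mathcal A+\mathbb E|U|^2+2\mathbb E|D-R|^2. \tag{18}
$$

*Part 3: Comparison with $g$.* In our pointwise coordinates, $B_{al}=\partial_av^l$ is symmetric, since $v=\tau\nabla(Lu+u)$. Another use of (12) gives

$$
\mathbb Eg^2=\mathbb E[\partial_av^b\,\partial_bv^a]+\mathbb E[V_{ab}v^av^b]\ge\mathbb E|B|^2.
$$

Hence $2\mathcal I=-2\mathbb E\langle U,B\rangle\le\mathbb E|U|^2+\mathbb Eg^2$. Comparing with (18) proves (14). $\square$

**Proof of Proposition 3.2.** Translate so that $\mu$ is centered, and put $H=\nabla^2V$. The condition $-H\preceq\nabla^2\varphi\preceq H$ implies $\nabla^2\varphi\,H^{-1}\nabla^2\varphi\preceq H$. For $g$ and $W$ as in Lemma A.4, Cauchy–Schwarz gives

$$
|\mathbb E\varphi g|^2=|\mathbb E\operatorname{tr}(\nabla^2\varphi\,W)|^2\le\mathcal A\cdot\mathbb E\operatorname{tr}(\tau\nabla^2\varphi\,H^{-1}\nabla^2\varphi)\le d\,\mathbb Eg^2. \tag{19}
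$$

The last step uses $\mathbb E\operatorname{tr}(\tau H)=\mathbb E[x\cdot\nabla V]=d$, which follows from (13).

It remains to show that these functions $g$ approximate every element of $L^2(\mu)$ orthogonal to the affine functions. The operator $L$ is the weighted Laplacian of the complete metric $G$. By (F2), $C_c^\infty$ is a core for the square of its self-adjoint closure. The graph norms of $L^2$ and $L(L+1)$ are equivalent, so it is also a core for $L(L+1)$. The functions $g$ are therefore dense in the orthogonal complement of the kernel of $L(L+1)$.

Let $u$ belong to that kernel, and approximate it in graph norm by $u^{(j)}\in C_c^\infty$. The first assertion of (14) gives

$$
\mathbb E\big|\tau^{1/2}\nabla^2u^{(j)}\tau^{1/2}\big|^2=\mathbb E\big[u^{(j)}L(L+1)u^{(j)}\big]\longrightarrow0.
$$

Thus $\nabla^2u=0$ in distributions, and $u$ is affine. Taking the supremum in (19) proves (4). $\square$

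**Proof of Proposition 3.3.** We may assume $z\ne0$. Both $O$ and $\Lambda^*$ respect linear changes of coordinates, so take $z=e_1$. Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and let $(T,Y)\sim f$.

Suppose that $O(re_1)<e^{-k}$ for some $r>0$. We show that $r\ge\frac1{16}\sqrt{k/d}$, which proves the proposition.

*Part 1: Small overlap gives narrow conditional laws.* The function $O$ is log-concave and $O(0)=1$. Hence $O(\rho e_1)\le e^{-k\rho/r}$ for $\rho\ge r$.

For fixed $y$, the ratio $f(t+\rho,y)/f(t,y)$ decreases in $t$. Consequently, $\int\min\{f(t,y),f(t+\rho,y)\}\,dt$ is the mass of $f(\cdot,y)$ outside some interval of length $\rho$. If $T'$ is a conditionally independent copy of $T$ given $Y$, it follows that

$$
\mathbb P(|T-T'|>\rho)\le2O(\rho e_1).
$$

With $\theta=k/(2r)$, integrating this tail gives

$$
\mathbb Ee^{\theta|T-T'|}\le e^{k/2}+2e^{-k/2}\le e^{2k}. \tag{20}
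$$

*Part 2: Interpolating two marginal potentials.* For $|s|<1$, define

$$
a_\pm(y)=-\log\int e^{\pm\theta t}f(t,y)\,dt,\qquad V^{(s)}=\frac{1+s}2a_++\frac{1-s}2a_-,
$$

$$
\Psi(s)=\min_{\zeta\in\mathbb R^{d-1}}\log\int e^{\zeta\cdot y-V^{(s)}(y)}dy.
$$

The functions $a_\pm$ are smooth by Assumption A.2. Their Hessians are at least $\alpha I$ by Prékopa's theorem. They are at most $\beta I$, because each is a conditional mean of $\nabla_y^2V$ minus a covariance matrix. The minimizing $\zeta$ is therefore unique and smooth in $s$.

Put $\varphi=(a_+-a_-)/2$. Differentiation gives

$$
\Psi''(s)=\operatorname{Var}\varphi-\operatorname{Cov}(\varphi,y)\operatorname{Cov}(y)^{-1}\operatorname{Cov}(y,\varphi),
$$

where the moments refer to the normalized measure at the minimizing $\zeta$. This is the squared distance from $\varphi$ to the affine functions.

For $|s|\le1/2$, both $V^{(s)}+\varphi/2$ and $V^{(s)}-\varphi/2$ are convex. Proposition 3.2 gives $\Psi''(s)\le4d$, and hence

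$$
\Psi(s)+\Psi(-s)\le2\Psi(0)+4ds^2. \tag{21}
$$

When $d=1$, the function $\Psi$ is affine and (21) is immediate.

*Part 3: Comparing the two sides.* Taking $\zeta=0$ and using Jensen's inequality and (20), we find

$$
\Psi(0)\le\log\mathbb E\Big[\mathbb E\big(e^{\theta(T-T')}\mid Y\big)^{1/2}\Big]\le k.
$$

Hölder's inequality gives $e^{-V^{(s)}(y)}\ge\int e^{s\theta t}f(t,y)\,dt$. Therefore

$$
\Psi(s)\ge\min_\zeta\Lambda(s\theta,\zeta)\ge\max\{0,s\theta-k\},
$$

because $f$ is centered and $\Lambda^*(e_1)\le k$.

Set $s=\frac12\sqrt{k/d}$ in (21). This gives $s\theta-k\le3k$, or $r\ge s/8=\frac1{16}\sqrt{k/d}$. $\square$

**Proof of Proposition 3.4.** Define $\Phi(\theta)=\min_\zeta\Lambda(\theta,\zeta)$ on $\mathbb R^k$. This function is smooth, strongly convex and nonnegative, with $\Phi(0)=0$ and $\Phi^*(z)=\Lambda^*(z,0)$. Thus the set in (7) is $B=\{\Phi^*\le k\}$.

Consider the exponential tilt of $f$ at $\theta$ and its minimizing $\zeta$. Let $R$ be the centered residual from the linear regression of $T$ on $Y$ under this tilt. It is log-concave, with covariance $S_\theta=\nabla^2\Phi(\theta)$. In particular, $S_0=S$.

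When $\theta$ moves in direction $e$, the minimizing $\zeta$ keeps $Y$ centered, so the logarithmic derivative of the tilted density is $e\cdot R$. The change in the regression coefficients has no first-order effect on $S_\theta$, because $R$ is uncorrelated with $Y$. Thus (F3) gives

$$
|\partial_e\log\det S_\theta|=\big|\operatorname{Cov}(e\cdot R,\,R^\top S_\theta^{-1}R)\big|\le C\sqrt{k\,e^\top S_\theta e}. \tag{22}
$$

Let $A=\{\Phi\le k\}$. For $\theta\in A/2$, convexity gives

$$
\int_0^1\theta^\top S_{t\theta}\theta\,dt=\theta\cdot\nabla\Phi(\theta)\le\Phi(2\theta)-\Phi(\theta)\le k.
$$

Hence $\nabla\Phi(\theta)\in B$. Integrating (22) along the segment from $0$ to $\theta$ also gives $\det S_\theta\ge e^{-Ck}\det S$. Since $\nabla\Phi$ is injective,

$$
|B|\ge c^k|A|\det S.
$$

We also have $kA^\circ\subseteq B$. Indeed, if $z\cdot\theta\le k$ on $A$, then convexity gives $z\cdot\theta\le\Phi(\theta)$ outside $A$. Thus $|B|\ge k^k|A^\circ|$. Multiplying the two volume bounds and applying (F4) yields $|B|^2\ge c^k\det S$. $\square$

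**Lemma A.5** (From Overlap to Entropy). *Under Assumptions A.1–A.2, if $(T,Y)\sim f$ and $T\in\mathbb R^k$, then*

$$
h(T\mid Y)\ge\log\int_{\mathbb R^k}O(z,0)\,dz-k\log2.
$$

*Proof.* Put $\ell(y,s)=|\{t:V(t,y)\le s\}|^{1/k}$ and

$$
J(q)=\iint\ell(y,s)^qe^{-s}\,dy\,ds.
$$

The layer-cake formula gives $J(k)=1$ and

$$
J(2k)=\iiint\min\{f(t,y),f(t',y)\}\,dt\,dt'\,dy=\int O(z,0)\,dz.
$$

By Brunn–Minkowski, $\ell$ is concave on its support. Prékopa's theorem then shows that $M(\rho)=\iint\mathbf 1_{\ell>\rho}e^{-s}\,dy\,ds$ is log-concave for $\rho>0$. It is integrable because $J(k)<\infty$. Since $J(q)=q\int\rho^{q-1}M(\rho)\,d\rho$, fact (F5) makes $J(q)/\Gamma(q+1)$ log-concave. Comparing the derivative of its logarithm at $k$ with the secant from $k$ to $2k$ gives

$$
J'(k)\ge\frac1k\log J(2k)+\frac{\Gamma'(k+1)}{\Gamma(k+1)}-\frac1k\log\frac{(2k)!}{k!}\ge\frac1k\log J(2k)-\log2.
$$

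Finally, introduce $Q$ so that $(T,Y,Q)$ has density $e^{-s}\mathbf 1_{V(t,y)\le s}$. Given $(Y,Q)$, the variable $T$ is uniform on a set of volume $\ell(Y,Q)^k$. Hence

$$
h(T\mid Y)\ge h(T\mid Y,Q)=kJ'(k). \qquad\square
$$

### A.3. Theorems

**Proof of Theorem 3.5.** First suppose that Assumptions A.1–A.2 hold. Propositions 3.3 and 3.4 give

$$
\int_{\mathbb R^k}O(z,0)\,dz\ge e^{-k}\Big(\frac1{17}\sqrt{\frac kd}\Big)^kc^k\sqrt{\det S}.
$$

Lemma A.5 now proves (8).

For a general log-concave density $f$, let $\gamma_\eta$ be the Gaussian density with covariance $\eta I$. Normalize and center the function

$$
e^{-\eta|x|^2/2}(f*\gamma_\eta)(x).
$$

It satisfies both assumptions, with $\alpha=\eta$ and $\beta=\eta+\eta^{-1}$. Let $\eta\downarrow0$, and apply (F6) to the joint law and to the law of $Y$. Both $S$ and $h(T\mid Y)=h(T,Y)-h(Y)$ converge, which proves (8) in general.

If $T$ and $Y$ are uncorrelated, then $S=\operatorname{Cov}(T)$. Subtracting (8) from the Gaussian upper bound on $h(T)$ gives the information bound. For $k=1$, the prediction bound follows from

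$$
e^{2h(T\mid Y)}\le2\pi e\,\mathbb E(T-\mathbb E[T\mid Y])^2.
$$

Sharpness was proved in Section 4.2. $\square$

**Proof of Theorem 3.6.** Substituting (8) into (3) gives the lower bound in (9). The upper bound follows from $|\sum_iw_iT_i|^2\le\sum_iw_i|T_i|^2$.

For isotropic clients, every $S_{i,E}$ is the identity. Choose $E$ to be spanned by eigenvectors for the $k$ smallest eigenvalues of $\bar\Sigma$. Then

$$
\lambda_k\ge\frac1k\operatorname{tr}_E\bar\Sigma\ge\frac{ck}{d}.
$$

This proves (b). Part (c) was proved in Section 4.2. $\square$
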